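# Pair noise versus single-label noise in similarity learning: a sharp density threshold on random pair graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments with Siamese networks suggest that Pair Label Noise (PLN) and Single Label Noise (SLN) are equally harmful on sparse sets of pairs, while PLN is worse on dense ones. We determine when such a gap persists for optimal learners. We consider $K$ balanced classes, $N$ images, a pair graph independent of the images, and worst-case finite hypothesis classes of log-size $o(N)$. Both noises have effective rate $(1-h)/2$, and $N\to\infty$ at fixed noise and degree. For random graphs of mean degree $D$ we prove that there is a sharp critical density $D_c$, possibly depending on $N$. At any fixed distance below $D_c$, the two minimax test errors have the same order. At any fixed distance above it, the ratio of the PLN error to the SLN error has order $\max\{h,1/(hD)\}$. The constants do not depend on $h$. At high noise, PLN therefore becomes worse by a factor of order $1/h$ at the threshold, and the ordering reverses at degree of order $1/h$. We show that $D_c\to1$ for two classes and that $D_c=K-\Theta(K/\ln K)$ in general. For arbitrary bounded-degree graphs, we bound the SLN error on both sides by what transitivity reveals about the image labels. The resulting rate is explicit for two classes.

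## 1 Introduction

The examples used in similarity learning are pairs, and different pairs can share an image. A training set is therefore a labelled graph. Since similarity is transitive, this graph also carries information about pairs that nobody annotated. How much of this information survives label noise depends on where the noise enters.

Fonseca and Guidetti [1] compared two possibilities. *Single Label Noise* (SLN) corrupts the class of an image and leaves the pair labels mutually consistent. *Pair Label Noise* (PLN) corrupts each pair separately. At equal effective noise, their Siamese networks generalized equally well under both on sparse graphs. On dense graphs, overparametrized networks did worse under PLN. They linked this to inconsistent cycles, a phenomenon they named *Density-Induced Break of Similarity* (DIBS), and estimated the resulting training error.

The corresponding question about test error remained open. Can density make one noise harder than the other for every learner? If so, at which density does this begin, and does the gap keep growing?

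We answer these questions in the minimax sense, up to constants independent of the noise level. The classes are balanced, the graph is independent of the images, and the hypothesis class is finite with log-size $o(N)$. The number of images $N$ tends to infinity at fixed degree and fixed effective noise $(1-h)/2$. Our findings are the following.

- **There is a sharp density threshold.** On random graphs, the optimal SLN error changes from order $h^{-2}$ to order $h^{-1}$ within a vanishing window of mean degrees. The PLN error has no such transition.
- **The threshold is set by the number of classes.** It tends to $1$ for $K=2$ and is $K-\Theta(K/\ln K)$ in general. For $K\ge3$ we do not prove that it converges as $N\to\infty$.
- **Further density reverses the ordering.** Above the threshold, PLN is worse when the mean degree is much smaller than $1/h$. At high noise, SLN is worse when the degree is much larger than $1/h$.
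- **The same mechanism operates on every bounded-degree graph.** The PLN error is determined by the degrees. The SLN error is governed by how far label information travels through the graph. For two classes it is determined by the component sizes.

### 1.1 Related work

Dan, Bao and Sugiyama [2] study corruption of pair labels and of class labels for independent pairs. Wu et al. [3] convert noisy class labels into similarity labels. Risk bounds for pairs that share images use the maximum degree [4], complete or subsampled $U$-statistics [5], or fractional matchings [6, 7]. Degrees and matching numbers cannot describe the SLN error. For two classes, a long cycle and a union of 4-cycles agree in both, yet their SLN errors differ by a factor of order $1/h$ (Corollary 3).

Recovering the noisy classes of the *training* images is an instance of the labelled stochastic block model [8, 9]. The value $K-1$ below is its Kesten–Stigum bound [9, 10]. Our contribution is the link between this recovery problem and the error on new images, together with the sharpness and location of the resulting transition.

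Several tools are borrowed. The first-moment argument is in the style of [11]. Approximate additivity of weak observations appears in [12, 13], and entropy contraction on trees in [14]. We also use pinning [15, 16], the blowing-up principle [17, 18], and Assouad's method [19]. A threshold that may depend on $N$ is sharp in the sense of Friedgut [20].

## 2 Dataset construction

Images $x_1,\dots,x_N$ are drawn independently from a distribution $\mu$. An unknown map $c^*$ assigns each image a class in $[K]=\{1,\dots,K\}$, where $K\ge2$. It is *balanced*: every class has probability $1/K$. We write $z_v=c^*(x_v)$ and $f_c(x,x')=\mathbf 1[c(x)=c(x')]$.

**Similarity graph.** The annotated pairs form a graph $G$ on $V=[N]$, independent of the images. We treat two cases.

- **Scenario A: prescribed graphs.** $G=G_N$ is any sequence of simple graphs with no isolated vertices and maximum degree at most a fixed $\Delta$.
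- **Scenario B: random graphs.** A $\mathrm{Poisson}(DN/2)$ number of pairs is drawn independently and uniformly. Every degree then has law $\mathrm{Poisson}(D)$.

**Noise introduction.** Fix $h\in(0,1)$ and put $\sigma=\sqrt h$.

- **PLN.** Independently for each pair, the label $y_{uv}$ equals $\mathbf 1[z_u=z_v]$ with probability $h$, and is otherwise a fair coin.
- **SLN.** Independently for each image, the noisy class $t_v$ equals $z_v$ with probability $\sigma$, and is otherwise uniform on $[K]$. Then $y_{uv}=\mathbf 1[t_u=t_v]$.

This is the calibration of [1], with $\tilde q=1-h$ and $q=1-\sigma$. In both models, the error rates on similar and dissimilar pairs average to $(1-h)/2$. We write $Y$ for the graph together with its pair labels.

### 2.1 Statistical setup

A *problem of complexity $d$* consists of $\mu$ and a class $\mathcal C$ of at most $\exp(d)$ balanced maps. The learner knows the problem and the noise model. It receives the images and $Y$, and returns any binary function $\hat f$ of two images. Its test error is
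$$\mathrm{err}(\hat f)=(\mu\otimes\mu)\{\hat f\ne f_{c^*}\}.$$

Let $R_{\rm PLN}$ be the infimum of all $\varepsilon$ with the following property: every problem of complexity $d$ admits a learner such that, under PLN, $\mathbb P(\mathrm{err}>\varepsilon)\le1/10$ for every $c^*\in\mathcal C$. Define $R_{\rm SLN}$ in the same way. In Scenario B the probability includes the graph.

Throughout, $1\le d=d_N=o(N)$, while $K$, $h$ and $\Delta$ or $D$ are fixed. We write $A\lesssim B$ if $A\le CB$ for all sufficiently large $N$, and $A\asymp B$ if both directions hold. **The constant depends only on $K$, and on $\delta$ when a margin $\delta$ appears.** How large $N$ must be may depend on all the parameters.

## 3 Results

**The density threshold.** Our main result gives both errors on random graphs.

**Theorem 1.** *For every $K\ge2$ there is a sequence $D_c=D_c(N)$ with the following property. In Scenario B, for every $\delta>0$, $D\ge\delta$ and $h\in(0,1)$,*
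$$
R_{\rm PLN}\asymp\frac{d}{N\min\{1,h^2D\}},\qquad
R_{\rm SLN}\asymp
\begin{cases}
\dfrac d{Nh^2}&\text{if }D\le D_c-\delta,\\[8pt]
\dfrac d{Nh}&\text{if }D\ge D_c+\delta.
\end{cases}
$$
*Moreover,*
$$
\max\Big\{\frac K2,\ K-\frac{K-1}{\ln K}\Big\}-o(1)\ \le\ D_c\ \le\ \min\Big\{K-1,\ K-\frac{K}{4000\ln K}\Big\}+o(1).\tag{1}
$$

For small $h$ the comparison reads as follows.

| Mean degree | Order of $R_{\rm PLN}/R_{\rm SLN}$ |
|---|---|
| $\delta\le D\le D_c-\delta$ | $1$ |
| $D_c+\delta\le D\le h^{-2}$ | $1/(hD)$ |
| $D\ge h^{-2}$ | $h$ |

For ten classes, (1) places the threshold between $6$ and $9$ asymptotically.

**Origin and magnitude of the gap.** Under SLN, consider guessing the noisy class of one image from the pair labels and the true classes of all the other images. We measure the average success by
$$
m(h)=\frac1N\sum_{v}\mathbb E\Big[K\sum_{a=1}^K\mathbb P\big(t_v=a\mid Y,(z_w)_{w\ne v}\big)^2-1\Big]\in[0,K-1].
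$$
This number does not involve $\mu$ or $\mathcal C$. It nevertheless controls the test error.

**Theorem 2.** *In both scenarios,*
$$
R_{\rm PLN}\asymp\frac d{\sum_v\mathbb E\min\{1,h^2\deg v\}},\qquad
\frac d{Nh\,m(h)}\ \lesssim\ R_{\rm SLN}\ \lesssim\ \frac d{Nh\,m(h/4)}.
$$

Let $C_p(v)$ be the component of $v$ after keeping $v$ and keeping each other vertex independently with probability $p$. Set
$$\pi_p=\frac1N\sum_v\mathbb E\min\{1,\ h(|C_p(v)|-1)\}.$$

**Corollary 3.** *In Scenario A,*
$$\frac d{Nh\,\pi_{2/K}}\lesssim R_{\rm SLN}\lesssim\frac d{Nh\,\pi_{1/K}}.$$
*Furthermore:*

1. *If $2(\Delta-1)<K$, then $R_{\rm SLN}\asymp R_{\rm PLN}\asymp d/(Nh^2)$.*
2. *If all degrees are at most $1/h$, then $R_{\rm SLN}\lesssim R_{\rm PLN}$. If all are at least $1/h$, then $R_{\rm PLN}\lesssim R_{\rm SLN}$.*
3. *If $K=2$, then $R_{\rm SLN}\asymp d\big/\big(h\sum_v\min\{1,h|C_1(v)|\}\big)$.*

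Complete proofs are in the Supplementary Material. They rest on three ideas.

1. An isolated pair carries information of order $h^2$ under either noise, whereas a noisy class label carries information of order $h$. Transitivity recovers a share $m(h)$ of the latter.
2. A learner cannot compute the posterior defining $m(h)$, because it does not know the true classes. It can build a subexponential list that contains a good substitute, select from the list on held-out images, and learn from the remaining images.
3. If the graph gives almost no information about a random pair of training images, then $m(h)=O(h)$ at any smaller density. If it gives a fixed amount, $m(h)$ stays bounded below as $h\to0$. We show that the change between these cases occupies a vanishing window.

## 4 Discussion and conclusions

Density can make PLN harder than SLN for optimal learners, and on random graphs it does so abruptly. The change occurs on the SLN side. Past the threshold, consistent pair labels reveal a positive fraction of the information in the noisy class labels. The optimal PLN error has no such transition, although inconsistent cycles become more frequent with density. At large degree, independent pair errors can be averaged away, while a corrupted class affects every pair containing that image. This produces the reversal.

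**Limitations.** The results concern optimal learners, without computational constraints, and do not describe networks trained by gradient descent. They separate the noises as $h$ becomes small. The constants do not decide the comparison at the 10–20% noise levels used in [1]. The pairs in [1] are also built using the class labels, whereas our graph is independent of them.

**Outlook.** For $K\ge3$, the convergence and exact value of $D_c(N)$ remain open. For large $K$, (1) puts the threshold strictly below the Kesten–Stigum value. It would be interesting to know whether an efficient learner can benefit from transitivity between the two.

## A Supplementary Material

**Table of contents**

- A.1 Preliminaries
- A.2 Lower bounds in Theorem 2
- A.3 Upper bounds in Theorem 2
- A.4 Proof of Corollary 3
- A.5 Sharpness of the transition
- A.6 Location of the transition and proof of Theorem 1

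We write "w.h.p." for "with probability tending to one". Logarithms are natural.

### A.1 Preliminaries

Give $\mathbb R^K$ the inner product $\langle f,g\rangle=K^{-1}\sum_af(a)g(a)$, and set $\mathbf e_a=K\mathbf 1_a-\mathbf 1$. Then $\langle\mathbf e_a,\mathbf e_b\rangle=K\mathbf 1[a=b]-1$. For a uniform label $L$ and an observation $O$, define
$$
\chi(L;O)=\mathbb E\big\|\mathbb E[\mathbf e_L\mid O]\big\|^2=\sup_f\ \mathbb E\big[2\langle f(O),\mathbf e_L\rangle-\|f(O)\|^2\big].\tag{2}
$$
The supremum is attained by an $f$ with $\|f\|^2\le K$. Hence $\chi$ is Lipschitz in total variation. It can only decrease when $O$ is processed. In this notation,
$$m(h)=\frac1N\sum_v\chi(t_v;Y,z_{-v}).$$

Under SLN the $t_v$ are independent and uniform. Given $t$, the images are independent, and $x_v$ has density $1+\sigma\mathbf e_{t_v}(c^*(x))\le K$ with respect to $\mu$. The pair $(t_v,z_v)$ is exchangeable, $\mathbb E[\mathbf e_{z_v}\mid t_v]=\sigma\mathbf e_{t_v}$, and $\chi(t_v;z_v)=(K-1)h$. The law of $Y$ does not depend on $h$.

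**Lemma 4.** *Let $L$ be uniform and independent of $L'$, and let $\varphi=\mathbb E\,\mathbf e_{L'}$. Given $y=\mathbf 1[L=L']$, the posterior mean of $\mathbf e_L$ is $\varphi$ with probability $1/K$, and $-\varphi/(K-1)$ otherwise. Thus $\chi(L;y)=\|\varphi\|^2/(K-1)$.*

*Proof.* If $L'$ has law $\rho$, the two posteriors are $\rho$ and $(1-\rho)/(K-1)$. ∎

Using a single neighbour of $v$ and its true class gives
$$m(h)\ge\frac hN\,\mathbb E\,\#\{v:\deg v\ge1\}.\tag{3}$$
In particular, $m(h)$ stays bounded away from zero as $N\to\infty$.

**Lemma 5.** *If $O_1,O_2$ are independent given $L$, then*
$$|\chi(L;O_1,O_2)-\chi(L;O_1)-\chi(L;O_2)|\le C\,\chi(L;O_1)\,\chi(L;O_2).$$
*Suppose $O$ consists of an independent $\mathrm{Poisson}(D)$ number of observations, with $D\le K$, which are i.i.d. given $L$ and each have $\chi=\xi$. Then $|\chi(L;O)-D\xi|\le C'\xi^2$. The constants depend only on $K$.*

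*Proof.* Let $\varphi,\psi$ be the two posterior means, and put $r=\langle\varphi,\psi\rangle$ and $A=\|(1+\varphi)(1+\psi)\|^2$, with the product taken coordinatewise. The joint law of $(O_1,O_2)$ has density $1+r$ with respect to the product of its marginals. By Bayes' rule,
$$1+\chi(L;O_1,O_2)=\mathbb E_\otimes F,\qquad F=\frac A{1+r},$$
where $F=0$ if $r=-1$. We have $0\le F\le K^2$ and $F=A(1-r)+r^2F$. The last term is $O(\|\varphi\|^2\|\psi\|^2)$.

Expand the polynomial $A(1-r)$. Monomials of degree one in $\varphi$, or in $\psi$, have mean zero under the product law. Those of degree at least two in both are $O(\|\varphi\|^2\|\psi\|^2)$. The others sum to $1+\|\varphi\|^2+\|\psi\|^2$. This proves the first claim.

Let $\chi_k$ be the value for $k$ observations. Induction gives $1+C\chi_k\le(1+C\xi)^k$, and hence $|\chi_k-k\xi|\le C\xi^2k^2(1+CK)^k$. Average over $k$. ∎

For the next lemma, attach to each vertex an independent coordinate $\omega_v$. It contains $t_v$, finitely many further marks and, in Scenario B, the pairs joining $v$ to smaller vertices. Then $Y$ is a function of $\omega$.

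**Lemma 6.** *If $\mathbb P(\omega\in A_N)$ is bounded away from zero, then w.h.p. there is $\omega'\in A_N$ such that:*

- *$\omega'$ and $\omega$ differ in at most $N^{2/3}$ coordinates;*
- *$Y(\omega')$ and $Y(\omega)$ differ by at most $N^{3/4}$ insertions and deletions of labelled pairs.*

*Proof.* The maximum degree is at most $\ln N$ w.h.p., so we may intersect $A_N$ with this event. The Hamming distance to $A_N$ is 1-Lipschitz. By McDiarmid's inequality [18], it deviates from its mean by $r$ or more with probability at most $2\exp(-2r^2/N)$. It vanishes with probability bounded below, so its mean is $O(\sqrt N)$. This gives the first claim. Every altered pair touches an altered vertex, which gives the second. ∎

There are only $\exp(o(N))$ ways to make $N^{3/4}$ changes to $Y$ and $o(N)$ changes to a vector in $[K]^N$.

For a balanced $c$, put $\nu(a,b)=\mu\{c^*=a,\ c=b\}$ and $\beta_a=1/K-\max_b\nu(a,b)$. Then $\mathrm{err}(f_c)=2\big(1/K-\sum_{a,b}\nu(a,b)^2\big)$, so
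$$\frac2K\sum_a\beta_a\le\mathrm{err}(f_c)\le\frac4K\sum_a\beta_a.\tag{4}$$

Finally, suppose two laws have affinity $\alpha=\int\sqrt{pp'}$. Their total variation distance is at most $\sqrt{2(1-\alpha)}$. Under the first law, $p'\ge p$ has probability at most $\alpha$. Under PLN, given the images and the graph, two hypotheses that disagree on $Z$ training pairs have affinity $(1-h^2)^{Z/2}$.

### A.2 Lower bounds in Theorem 2

Let $\ell=\lfloor d\rfloor$. Take atoms $A_j,A_j'$ of mass $\varepsilon$ each, for $j\le\ell$. Bit $j$ of a hypothesis says whether $(A_j,A_j')$ has classes $(1,2)$ or $(2,1)$. Further atoms $B_1,\dots,B_K$ of fixed classes complete every class to mass $1/K$. Below $\varepsilon=O(1/N)$, so $\mu(B_1)\ge1/(2K)$ for large $N$.

Suppose that hypotheses differing in one bit give data laws at total variation distance at most $1/2$. Read off bit $j$ from $\hat f(A_j,B_1)$. Under the uniform prior, each bit is wrong with probability at least $1/4$. So at least $\ell/8$ bits are wrong with probability at least $1/7>1/10$. The minimax error is then at least $\ell\varepsilon/(16K)$. It remains to choose $\varepsilon$.

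**PLN.** Let $n=\sum_v\mathbb E\min\{1,h^2\deg v\}$. Changing bit $j$ affects only pairs that touch $A_j\cup A_j'$. Since $1-(1-h^2)^{Z/2}\le\min\{1,h^2Z\}$, we get $1-\alpha\le2\varepsilon n$. The choice $\varepsilon=1/(16n)$ works.

**SLN.** Let $P_0,P_1$ be the two data laws. Let $\bar x_v$ be $x_v$ with $A_j$ and $A_j'$ merged. The law of $(\bar x,Y)$ is the same under $P_0$ and $P_1$. Extend it to a law $\bar P$ of $(x,Y)$ by splitting the merged atom with independent fair coins.

We compute $\mathrm{KL}(P_0\|\bar P)$ by revealing the $x_v$ in order. Let $\varphi=\mathbb E[\mathbf e_{t_v}\mid Y,\bar x_{-v},x_{<v}]$. Under this conditioning, the two atoms have probabilities $p=\varepsilon(1+\sigma\varphi(1))$ and $p'=\varepsilon(1+\sigma\varphi(2))$, in some order. Bounding KL by the chi-squared divergence, vertex $v$ contributes at most the expectation of
$$\frac{(p-p')^2}{p+p'}\le2\big(\sqrt p-\sqrt{p'}\big)^2\le4K\varepsilon h\|\varphi\|^2.$$
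Here we used $|\sqrt{1+u}-1|\le|u|$. The conditioning can be simulated from $(Y,z_{-v})$, so
$$\mathrm{KL}(P_0\|\bar P)\le4K\varepsilon hN\,m(h).$$
The same holds for $P_1$. By Pinsker's inequality, $\varepsilon=1/(32KhN\,m(h))$ works. ∎

### A.3 Upper bounds in Theorem 2

**PLN.** The learner minimizes the number of disagreements over $\mathcal C$, which is maximum likelihood. Let $n_G=\sum_v\min\{1,h^2\deg v\}$. This has order $N$ and equals $(1+o(1))n$ w.h.p.

In a maximum cut $(U,U')$ of $G$, every vertex sends at least half its edges across. Name the sides so that $U$ carries at least half of $n_G$. For $v\in U$, let $k_a(v)$ count the edges from $v$ to vertices of true class $a$ in $U'$, and put
$$n_a=\sum_{v\in U}\min\{1,h^2k_a(v)\}.$$
Concavity gives $\mathbb E[n_a\mid G]\ge n_G/(4K)$. The Efron–Stein inequality bounds the conditional variance by $\sum_v(\deg v)^2$, which is $o(N^2)$ w.h.p. So w.h.p. $n_a\ge n_G/(8K)$ for every $a$. Condition on such a graph and such images on $U'$.

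Fix $c\in\mathcal C$. By (4), some $a$ has $\beta_a\ge\mathrm{err}(f_c)/4$. Let $Z_v$ count the edges among those $k_a(v)$ on which $f_c$ is wrong. The $Z_v$ are independent, and $\mathbb EZ_v\ge\beta_ak_a(v)$. By convexity,
$$\mathbb E\exp(-h^2Z_v/2)\le1-\tfrac13\beta_a\min\{1,h^2k_a(v)\}.$$
Thus $c$ does at least as well as $c^*$ with probability at most $\exp(-n_G\,\mathrm{err}(f_c)/(96K))$. A union bound over $\mathcal C$ finishes the proof.

**SLN.** Put $m=m(h/4)$ and $g=\sigma Nm$. By (3), $g$ has order $N$. Assign the vertices independently to $V_1,V_2,V_3$ with probabilities $1/2,1/4,1/4$.

*Step 1: a rough classifier.* W.h.p. $G[V_1]$ contains a matching of size proportional to $N$. In Scenario A this follows from the degree bound, and in Scenario B the isolated edges suffice. The examples on the matching are independent, and for balanced $c$,
$$\mathbb E[y_{uv}f_c(x_u,x_v)]=\frac{1-h}{K^2}+h\Big(\frac1K-\frac{\mathrm{err}(f_c)}2\Big).$$
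Let $\hat c$ maximize the empirical average over $\mathcal C$. Since $d=o(N)$, Hoeffding's inequality and a union bound give $\mathrm{err}(f_{\hat c})=o(1)$ w.h.p.

By (4) and balance, we can rename the true classes so that $\mu\{\hat c\ne c^*\}=o(1)$. Another union bound shows that $\hat c$ misclassifies at most $r_N$ training images w.h.p., for a deterministic $r_N=o(N)$. The renaming depends on the data. This is harmless, because Step 2 holds simultaneously for all $K!$ renamings, and later steps condition on it.

*Step 2: a short list of scores.* Let $\tilde z_v=z_v$ on $V_1$. Elsewhere let $\tilde z_v$ be a uniform label drawn by the learner. Then $(t,\tilde z)$ has the law of $(t,z)$ at parameter $h/4$. Define
$$\varphi_v(Y,\tilde z)=\mathbb E[\mathbf e_{t_v}\mid Y,\tilde z_{-v}],$$
and set it to zero on impossible inputs. For a family $s=(s_v)$ of vectors, a set $U$ of vertices and classes $a\ne b$, put
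$$\Gamma^{ab}_U(s)=\sum_{v\in U}\big(1+\sigma\mathbf e_{t_v}(a)\big)\big(s_v(a)-s_v(b)\big).$$
The event $v\in V_1$ is independent of $(t,G,\tilde z_{-v})$. Symmetry between the classes therefore gives
$$\mathbb E\,\Gamma^{ab}_{V\setminus V_1}(\varphi)=\frac{K}{2(K-1)}\,g\ge\frac g2,\qquad\mathbb E\sum_v\|\varphi_v\|^2=Nm.\tag{5}$$

Let $\hat z$ be $\tilde z$ with $\hat c(x_v)$ in place of $z_v$ on $V_1$. Let $\mathcal L_0$ contain every $\varphi(Y',z')$ for which $Y'$ is within $N^{3/4}$ changes of $Y$, and $z'$ is within $r_N+N^{2/3}$ changes of $\hat z$. Let $\mathcal L$ contain all averages of $J$ members of $\mathcal L_0$, with repetition, where $J$ is independent of $N$ and chosen below. The learner can compute $\mathcal L$, and $|\mathcal L|=\exp(o(N))$.

We claim that w.h.p. some $s\in\mathcal L$ satisfies
$$\Gamma^{ab}_{V\setminus V_1}(s)\ge0.45\,g\quad\text{for all }a\ne b,\qquad\sum_v\|s_v\|^2\le2Nm.\tag{6}$$

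Include $\tilde z_v$ and $\mathbf 1[v\in V_1]$ in $\omega_v$. Let $S(\omega)$ be the bounded vector formed by the random quantities in (5), divided by $N$. Fix $\eta>0$ with $\eta<\sigma m/100$ for all large $N$. Partition the range of $S$ into a fixed number $B$ of cells of sup-norm diameter at most $\eta$.

For large fixed $J$, the average of $J$ independent copies of $S$ is within $\eta$ of $\mathbb ES$ with probability at least $1/2$. The probability that some copy lands in a cell of probability below $1/(4JB)$ is at most $1/4$. So there are $J$ cells, each of probability at least $1/(4JB)$, such that any choice of one point from each averages to within $2\eta$ of $\mathbb ES$.

Lemma 6 gives w.h.p. a configuration $\omega^i$ near $\omega$ with $S(\omega^i)$ in the $i$th cell. Its scores belong to $\mathcal L_0$. Evaluating $\Gamma$ on these scores with the true $(t,V_1)$ instead of those of $\omega^i$ changes it by $o(N)$. Since $\Gamma$ is linear and the squared norm is convex, the average of the $J$ score families satisfies (6).

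*Step 3: selection.* Condition on $t$, $G$, $V_1$, $\tilde z$ and the images on $V_1$. This fixes $\hat c$ and $\mathcal L$. The learner computes
$$\hat\Gamma^{ab}(s)=K\sum_{v\in V_2}\mathbf 1[\hat c(x_v)=a]\big(s_v(a)-s_v(b)\big).$$
By Hoeffding's inequality, w.h.p. both $\hat\Gamma^{ab}(s)$ and $\Gamma^{ab}_{V_3}(s)$ equal $\frac12\Gamma^{ab}_{V\setminus V_1}(s)+o(N)$, uniformly over $\mathcal L$.

The learner picks $s\in\mathcal L$ with $\sum_v\|s_v\|^2\le2Nm$ and all $\hat\Gamma^{ab}(s)\ge g/5$. W.h.p. such an $s$ exists and satisfies $\Gamma^{ab}_{V_3}(s)\ge g/6$. The images on $V_3$ have not been used.

*Step 4: the final classifier.* The learner maximizes $\sum_{v\in V_3}s_v(c(x_v))$ over all relabellings $c$ of members of $\mathcal C$, and returns $f_c$.

Condition on everything except the images on $V_3$ and their true classes. Fix $c$ with $\mu\{c\ne c^*\}=\varepsilon$, and put $T_v=s_v(c^*(x_v))-s_v(c(x_v))$. These variables are independent, $|T_v|\le K$, and
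$$\sum_v\mathbb ET_v=\sum_{a\ne b}\nu(a,b)\,\Gamma_{V_3}^{ab}(s)\ge\frac{\varepsilon\sigma Nm}6,$$
$$\sum_v\mathbb ET_v^2\le\sum_v2K\|s_v\|^2\cdot K\varepsilon\le4K^2\varepsilon Nm.$$
Take $\lambda=\sigma/(48K^2)$ and use $\exp(-u)\le1-u+u^2$ for $|u|\le1$. This gives
$$\mathbb P\Big(\sum_vT_v\le0\Big)\le\mathbb E\exp\Big(-\lambda\sum_vT_v\Big)\le\exp\Big(-\frac{\varepsilon hNm}{576K^2}\Big).$$
There are at most $K!\exp(d)$ candidates, and $\mathrm{err}(f_c)\le2\varepsilon$. A union bound completes the proof of Theorem 2. ∎

### A.4 Proof of Corollary 3

We first show that, on every graph,
$$\tfrac12\pi_{1/K}\le m(h)\le C_K\,\pi_{2/K}.\tag{7}$$

For the lower bound, $Y$ identifies the $j$ other vertices joined to $v$ by paths of positive pairs. They all have noisy class $t_v$, and $j$ has the law of $|C_{1/K}(v)|-1$. In (2), take
$$f=\frac{\sigma}{1+(j-1)h}\sum_w\mathbf e_{z_w},$$
with the sum over those vertices. The conditional payoff is
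$$\frac{(K-1)hj}{1+(j-1)h}\ge\frac12\min\{1,hj\}.$$
When $K=2$, the pair labels determine every relative sign in the component of $v$. The same estimator with these signs gives $m(h)\ge\pi_1/2$.

For the upper bound, a posterior $\rho$ satisfies
$$K\sum_a\rho(a)^2-1=\sum_{a<b}(\rho(a)-\rho(b))^2.$$
Fix $a,b$. Reveal which vertices have noisy class in $\{a,b\}$, and reveal all other noisy classes. By Jensen's inequality this can only increase $\mathbb E(\rho(a)-\rho(b))^2$.

What remains unknown is an independent fair swap of $a$ and $b$ on each component of the subgraph induced by these two classes. If the component of $v$ has $j$ other vertices, only their true classes are informative. Let $p,p'$ be the two possible laws of these classes. The conditional value of $\mathbb E(\rho(a)-\rho(b))^2$ is
$$\sum\frac{(p-p')^2}{2(p+p')}\le\sum\big(\sqrt p-\sqrt{p'}\big)^2\le4Khj,$$
by subadditivity of squared Hellinger distance. It is also at most one. This proves (7).

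Replacing $h$ by $h/4$ changes $\pi_p$ by a factor of at most four. Theorem 2 now gives the main display and item 3. For item 1, counting paths shows that $\mathbb E|C_{2/K}(v)|$ is bounded in terms of $K$, so $m(h)\asymp h$ by (3) and (7). For item 2, use $m(h)\le K$ and
$$\pi_{1/K}\ge\frac1{KN}\sum_v\min\{1,h\deg v\}.\qquad∎$$

### A.5 Sharpness of the transition

From now on we consider SLN in Scenario B. For data $\mathcal D$ and a fresh uniform pair $u\ne v$, define
$$Q(\mathcal D)=\mathbb E\Big(\mathbb E\big[\langle\mathbf e_{t_u},\mathbf e_{t_v}\rangle\mid\mathcal D,u,v\big]\Big)^2,\qquad X(\mathcal D)=\frac1N\sum_w\big\|\mathbb E[\mathbf e_{t_w}\mid\mathcal D]\big\|^2.$$
Write $Q_N(D)=Q(Y)$. This is nondecreasing in $D$ and does not depend on $h$. All error terms in this section are uniform for bounded $D$.

**Lemma 7.** *Fix $h\in(0,1)$ and $\delta>0$.*

*(a) $m(h)\ge Q_N(D)-o(1)$.*

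*(b) $Q(\mathcal D)\ge(\mathbb EX(\mathcal D))^2/K-o(1)$.*

*(c) If $W$ is a function of $(t,z,G)$ with entropy $o(N)$, then*
$$Q(Y,z,W)\le K^2\big[Q_N(D+\delta)+4Kh/\delta\big]+o(1).$$

*Proof.* (a) Draw $t'$ from the law of $t$ given $Y$, conditionally independently of $(t,z)$. Consider the operator $M=N^{-1}\sum_w\mathbf e_{t_w}\otimes\mathbf e_{t'_w}$. Its Hilbert–Schmidt norm satisfies $\mathbb E\|M\|^2=Q_N(D)+o(1)$.

Put $f_v=M\mathbf e_{t'_v}$. Then $N^{-1}\sum_v\langle f_v,\mathbf e_{t_v}\rangle=\|M\|^2$. The $t'_v$ are independent and uniform, and $K^{-1}\sum_a\mathbf e_a\otimes\mathbf e_a$ is the identity on vectors of mean zero. Hence $\mathbb E\,N^{-1}\sum_v\|f_v\|^2=\mathbb E\|M\|^2+o(1)$.

In $f_v$, omit the term $w=v$ and replace each $\mathbf e_{t_w}$ by $\mathbf e_{z_w}/\sigma$. The mean squared change is $O(1/(hN))$. The new estimator uses only $(Y,z_{-v})$ and extra randomness, so (2) applies.

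(b) The matrix with entries $\mathbb E[\langle\mathbf e_{t_u},\mathbf e_{t_v}\rangle\mid\mathcal D]$ dominates the Gram matrix of the posterior means in the positive semidefinite order. That Gram matrix has trace $NX$ and rank at most $K$. The squared Frobenius norm of the first matrix is therefore at least $N^2X^2/K$. Its diagonal contributes $O(N)$. Now use $\mathbb EX^2\ge(\mathbb EX)^2$.

(c) Let $I(\mathcal D)$ be the mutual information between $\mathbf 1[t_u=t_v]$ and $(\mathcal D,u,v)$. Pinsker's inequality and the chi-squared bound give
$$2Q(\mathcal D)/K^2\le I(\mathcal D)\le Q(\mathcal D).$$
Add $L=\lfloor\delta N/4\rfloor$ fresh labelled pairs, and let $Y_i$ include the first $i$ of them. Given $Y$ and the positions of the new pairs, the mutual information between $(z,W)$ and the new labels equals
$$\sum_{i=0}^{L-1}\big[I(Y_i,z,W)-I(Y_i)\big]\ge L\big[I(Y,z,W)-I(Y_L)\big].$$
It is at most the mutual information between $z$ and $t$ plus the entropy of $W$, hence at most $NKh+o(N)$.

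Raising the density by $\delta$ adds an independent $\mathrm{Poisson}(\delta N/2)$ number of pairs, which exceeds $L$ w.h.p. So $I(Y_L)\le Q_N(D+\delta)+o(1)$, and (c) follows. ∎

The next lemma excludes an intermediate phase.

**Lemma 8.** *For every $\delta\in(0,1)$ there are $\gamma(\delta)>0$ and $C(\delta)$, depending also on $K$, with the following property. Suppose that along a subsequence*
$$0\le D_N\le K-1-\delta\qquad\text{and}\qquad Q_N(D_N+\delta)\le\gamma(\delta).$$
*Then along it, at density $D_N$, we have $m(h)\le C(\delta)h+o(1)$ for every fixed $h$. Moreover $Q_N(D_N)\to0$.*

*Proof.* The last claim follows from the first and Lemma 7(a) by letting $h\to0$. Since $m(h)\le K$, it suffices to prove the first for $h\le h_0(\delta)$. Put $\theta=D_N/(K-1)\le1-\delta/K$.

*Step 1: remove one vertex.* Fix a vertex $r$. Choose $j$ uniformly from $\{0,\dots,T-1\}$, where $T=\lceil\sqrt N\rceil$. Reveal the noisy classes of $j$ independent uniform vertices of $V\setminus\{r\}$, which we call pinned. Let $\mathcal D$ consist of these pins, $z_{-r}$, and the labelled pairs that avoid $r$. Write $X=X(\mathcal D)$ and
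$$m^+=\chi(t_r;Y,z_{-r},\text{pins})\ge m(h).$$

Let $H_j$ be the conditional entropy of the noisy class of a fresh uniform vertex of $V\setminus\{r\}$, given its position and $\mathcal D$ with $j$ pins. The sequence $H_j$ is nonincreasing and lies in $[0,\ln K]$. For $k$ fresh vertices, the expected KL divergence of their joint posterior from the product of its marginals is
$$\sum_{i<k}(H_j-H_{j+i}).$$
Its average over $j$ is at most $k^2\ln K/T$.

The vertex $r$ has $\mathrm{Poisson}(D_N)$ uniform neighbours, independently of $\mathcal D$. Replacing their noisy classes by independent draws from their posteriors therefore changes the joint law by $o(1)$ in total variation. In the modified model, given $\mathcal D$, the label $t_r$ is uniform and the neighbours supply conditionally i.i.d. observations of it. By Lemma 4, each has $\chi=X/(K-1)+O(1/N)$. Lemma 5 gives
$$m^+\le\theta\,\mathbb EX+C_1\mathbb EX^2+o(1).\tag{8}$$

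For $w\ne r$, the data $\mathcal D$ are contained in $(Y,z_{-w},\text{pins},z_w)$. Exchanging the roles of $w$ and $r$ alters the law of the pins by $o(1)$. Applying Lemma 5 to the additional observation $z_w$ yields
$$\mathbb EX\le m^++C_2h+o(1).\tag{9}$$
The constants $C_1,C_2$ depend only on $K$.

*Step 2: $X$ is small w.h.p.* Let $\eta=\delta/(2KC_1)$. Suppose that $\mathbb P(X>\eta)$ is bounded below along a further subsequence. Put $\varphi_w=\mathbb E[\mathbf e_{t_w}\mid\mathcal D]$. The overlap
$$\frac1N\sum_w\langle\varphi_w,\mathbf e_{t_w}\rangle$$
is at most $K$ and has conditional mean $X$. So the event $A$ that it exceeds $\eta/2$ also has probability bounded below. Fix pin positions for which this remains true.

Apply Lemma 6 to $A$, with $z_v$ included in $\omega_v$. Let $W$ record the changes that turn $(Y,z)$ into its value at $\omega'$, together with the pinned classes of $\omega'$. If no $\omega'$ exists, $W$ records a failure. The entropy of $W$ is $o(N)$.

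From $(Y,z,W)$ one can compute the vectors $\varphi_w$ of the configuration $\omega'$. W.h.p. their overlap with the actual $t$ is at least $\eta/2-o(1)$. By Cauchy–Schwarz, $\mathbb EX(Y,z,W)\ge\eta^2/(4K)-o(1)$. Parts (b) and (c) of Lemma 7 now give
$$\frac{\eta^4}{16K^3}\le K^2\Big[\gamma(\delta)+\frac{4Kh_0}\delta\Big].$$
This is false for small enough $\gamma(\delta)$ and $h_0$. Hence $X\le\eta$ w.h.p.

*Step 3: close the recursion.* We now have $\mathbb EX^2\le\eta\,\mathbb EX+o(1)$. Together, (8) and (9) give
$$m^+\le\Big(1-\frac\delta{2K}\Big)(m^++C_2h)+o(1).$$
Thus $m(h)\le m^+\le2KC_2h/\delta+o(1)$. ∎

### A.6 Location of the transition and proof of Theorem 1

Let $D_-$ and $D_+$ be the maximum and the minimum appearing in (1). We use the standard fact that a neighbourhood of fixed depth in $G$ converges in total variation to that of a $\mathrm{Poisson}(D)$ Galton–Watson tree. The empirical frequencies of such neighbourhoods, marked by $t$, converge in probability.

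**Lemma 9.** *If $D<D_-$, then $Q_N(D)\to0$. If $D>D_+$, then $\liminf Q_N(D)>0$.*

*Proof.* We treat the four bounds in turn.

*Case $D<K/2$.* Counting paths gives $\mathbb E|C_{2/K}(v)|\le(1-2D/K)^{-1}$. By (7), $m(h)=O(h)$ uniformly in $N$. Apply Lemma 7(a) and let $h\to0$.

*Case $D<K-(K-1)/\ln K$.* The function
$$\frac{u\ln u-u+1}{(u-1)^2}=\int_0^1\frac{1-s}{1+s(u-1)}\,ds$$
is decreasing in $u$. So a law $\rho$ on $[K]$, with $\varphi=K\rho-1$, satisfies
$$\frac{\|\varphi\|^2}{(K-1)^2}\le\frac{\mathrm{KL}(\rho\|\mathrm{unif})}{K\ln K-K+1}.$$
Apply Lemma 4, bounding KL by the chi-squared divergence on a negative pair. Crossing one edge multiplies mutual information by at most
$$\kappa=\frac1K+\frac{K-1}{K(K\ln K-K+1)}=\Big(K-\frac{K-1}{\ln K}\Big)^{-1}.$$

Mutual information is subadditive over conditionally independent observations. On the tree, the pair labels and the noisy classes at depth $i$ therefore carry at most $(D\kappa)^i\ln K$ information about the root. Given these, everything outside the ball is independent of the root label. A second random vertex lies outside the ball w.h.p. Letting $i\to\infty$ gives $\chi(t_u;Y,t_v)\to0$. Finally, $Q_N(D)\le K\chi(t_u;Y,t_v)$.

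*Case $D>K-1$.* Choose $D'$ with $K-1<D'<\min\{D,K\}$, and put $\theta=D'/(K-1)>1$. On the tree, start from the true classes at a large fixed depth, for which $\chi=(K-1)h$. By Lemmas 4 and 5, moving up one level turns a value $\xi$ into at least $\theta\xi-C\xi^2$.

Put $\xi_*=(\theta-1)/(2C)$. Erasing an observation at random scales $\chi$ linearly, so we may cap the value at $\xi_*$ at every level. Below the cap it grows by a factor of at least $(1+\theta)/2$. Hence $m(h)\ge\xi_*-o(1)$ at density $D'$, for every $h>0$. Parts (b) and (c) of Lemma 7, with $\delta=D-D'$ and $h\to0$, give
$$\liminf Q_N(D)\ge\xi_*^2/K^3.$$

*Case $D\ge K(1-\epsilon)$, where $\epsilon=1/(4000\ln K)$.* For $K=2$ the previous case applies, so let $K\ge3$. By monotonicity, take $D=K(1-\epsilon)$.

The positive pairs form a graph of mean degree $\lambda=1-\epsilon$. Let $U$ be the union of its components of size at least $s=\lceil\epsilon^{-2}\rceil$. Then $|U|/N$ converges in probability to
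$$\zeta=\sum_{j\ge s}\frac{\exp(-\lambda j)(\lambda j)^{j-1}}{j!},$$
and the noisy classes are asymptotically balanced on $U$. We have $j!\le j^{j+1/2}\exp(1-j)$ and $\lambda\exp(1-\lambda)\ge\exp(-\epsilon^2)$. Summing over $s\le j<2s$ gives $\zeta\ge1/(420\sqrt s)$. Thus $\zeta s>9\ln K$.

Condition on $t$ and the positive pairs. At most $\exp(|U|\ln K/s)$ labellings $t'$ of $U$ are constant on the positive components. Let $\hat\nu$ be the empirical joint law of $(t,t')$ on $U$.

Suppose $\sum_{a,b}\hat\nu(a,b)^2\le1/(2K)$. Then at least $|U|^2/(4K)$ unordered pairs agree under $t'$ and differ under $t$. For $t'$ to be consistent with $Y$, none of them may be an edge. Since $D\ge K/2$, this has probability at most $\exp(-|U|^2/(8N))$. As $\zeta s>9\ln K$, a union bound shows that w.h.p. every consistent $t'$ has $\sum\hat\nu^2>1/(2K)$.

Now draw $t'$ from the posterior given $Y$. It is consistent with $Y$. It is also asymptotically balanced on $U$, because $(t',Y)$ has the law of $(t,Y)$. Since $U$ is determined by $Y$, we may restrict the sum of squares defining $Q$ to pairs in $U$. This gives
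$$
\begin{aligned}
Q_N(D)&\ge\mathbb E\,\frac1{N^2}\sum_{u,v\in U}\langle\mathbf e_{t_u},\mathbf e_{t_v}\rangle\langle\mathbf e_{t'_u},\mathbf e_{t'_v}\rangle-o(1)\\
&=\zeta^2\,\mathbb E\Big[K^2\sum\hat\nu^2-1\Big]-o(1)\ \ge\ \zeta^2\Big(\frac K2-1\Big)-o(1).\qquad∎
\end{aligned}
$$

**Proof of Theorem 1.** *The PLN rate.* For $D\ge\delta$, Jensen's inequality and the Paley–Zygmund inequality give
$$\mathbb E\min\{1,h^2\,\mathrm{Poisson}(D)\}\asymp\min\{1,h^2D\}.$$
The rate follows from Theorem 2.

*The threshold.* Define
$$T_N(\gamma)=\min\big\{K-1,\ \inf\{D\ge0:Q_N(D)>\gamma\}\big\}.$$
For $j\ge2$, put $D_{N,j}=\max\{0,\ T_N(\gamma(1/j))-2/j\}$. Lemma 8 and $Q_N(0)=0$ give $Q_N(D_{N,j})\to0$ for each $j$. Choose positive numbers $\gamma_N\to0$ that eventually dominate each of these countably many sequences, and set
$$D_c(N)=T_N(\gamma_N).$$
For every $j$ and all large $N$,
$$D_c(N)\ge T_N(\gamma(1/j))-2/j.\tag{10}$$
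Lemma 9 and (10) give $\liminf D_c\ge D_-$. Lemma 9 and $\gamma_N\to0$ give $\limsup D_c\le D_+$. This proves (1). For the two remaining claims we may assume $\delta<1$.

*Below the threshold.* If $\delta\le D\le D_c-\delta$, then $D\le K-1-\delta$ and $Q_N(D+\delta/2)\le\gamma_N\to0$. Lemma 8 gives $m(h)\lesssim h$, and (3) gives $m(h/4)\gtrsim h$. Theorem 2 yields $R_{\rm SLN}\asymp d/(Nh^2)$.

*Above the threshold.* Suppose $D\ge D_c+\delta$, and take $j=\lceil3/\delta\rceil$. By (10), $D\ge T_N(\gamma(1/j))+1/j$. So either $Q_N(D)>\gamma(1/j)$ or $D\ge K-1+1/j$. In the second case, Lemma 9 and monotonicity apply. In both cases $Q_N(D)$ is bounded below by a positive constant depending only on $K$ and $\delta$.

Lemma 7(a) now gives $m(h/4)\gtrsim1$, while $m(h)\le K$ always. Theorem 2 yields $R_{\rm SLN}\asymp d/(Nh)$. ∎
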